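# Asymptotically Optimal State-independent Importance Sampling for Heavy-tailed Random Walks with More Than Two Moments

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $S_n$ be a sum of $n$ i.i.d. random variables with mean zero, variance one, a finite moment of order above two, and a heavy right tail $\bar F$ whose hazard rate is asymptotically regularly varying with index in $[-1,0)$. We study the estimation of $\mathbb P\{S_n>b\}$ as $n$ and $b/\sqrt n$ tend to infinity. We determine, up to a factor $1+o(1)$, the least second moment attainable by importance sampling with independent increments, and give an i.i.d. sampler that attains it. The result covers all such thresholds for regularly varying and lognormal tails. For Weibull tails it covers a range extending polynomially below the big-jump domain. For regular variation with tail index $\alpha>2$, strong efficiency extends from the known range $b\ge n^{1/2+\epsilon}$ down to a boundary asymptotic to $\sqrt{2(\alpha-2)n\log n}$, and no further. When the hazard rate at $b$ is $o(n^{-1/2})$, as it always is under regular variation, we also determine the least second moment over mixtures of subexponentially many product measures. It is attained with $n+2$ components. This gives necessary and sufficient conditions for such mixtures to achieve bounded or vanishing relative error.**

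## I. Introduction

This article determines how accurately state-independent importance sampling can estimate $p=\mathbb P\{S_n>b\}$. Here $S_n=X_1+\dots+X_n$ has i.i.d. heavy-tailed increments with mean zero and variance one, and both $n$ and $x=b/\sqrt n$ tend to infinity. A sampler is state-independent if it draws the increments independently, that is, if it is a product measure.

Blanchet and Liu [3] gave strongly efficient state-dependent algorithms for regularly varying increments, and Chan, Deng and Lai [4] gave algorithms based on resampling. Murthy and Juneja [1] showed that a single i.i.d. change of measure is already strongly efficient. They assume a regularly varying right tail with tail index $\alpha>2$, a light left tail, and $b\ge\tilde c\,n^{1/2+\epsilon}$.

The strongest state-independent result that we know is due to Murthy, Juneja and Blanchet [2]. They split the event in two and simulate the parts separately. This gives vanishing relative error for regularly varying increments, for $b>n^{1/2+\epsilon}$ when the variance is finite. They also treat infinite variance, and they name Weibull-type tails as an expected extension. Negative results for a single change of measure are known for other events [6], [7]. These works do not identify the best state-independent sampler for $\{S_n>b\}$, or the thresholds at which such samplers stop being strongly efficient.

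We answer both questions under Assumptions 1 and 2 below. These ask for a finite moment of order $2+\delta$, and they allow regularly varying, lognormal and Weibull right tails. The threshold must satisfy condition (1), which is automatic for the first two families.

1. Theorem 1 gives the least second moment over all product measures, up to a factor $1+o(1)$. It is the value of an explicit minimization in two real variables, and an i.i.d. sampler attains it.
2. Theorem 2 gives a necessary and sufficient condition for strong efficiency, with the limiting constant. For regularly varying tails the condition is
$$b\ge 2\sqrt{n\log(1/(n\bar F(b)))}-O(\sqrt n).$$
On the range treated in [1], the optimal relative second moment tends to $e$.
3. Theorem 3 concerns mixtures of $e^{o(n)}$ product measures, when the hazard rate at $b$ is $o(n^{-1/2})$. If at least $n+2$ components are allowed, the least second moment is asymptotic to
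$$\big(n\bar F(b)+(\pi/2)^{1/4}\sqrt x\,\bar\Phi(x)\big)^2,$$
where $\bar\Phi$ is the standard normal tail. This extends the vanishing relative error of [2] to $b\ge(1+\epsilon)\sqrt{(\alpha-2)n\log n}$, and to the big-jump domains [8] of lognormal and Weibull tails. The constant $\alpha-2$ cannot be lowered.

Section II contains the setup, the tail estimates and the earlier techniques that we use. Section III treats product measures and Section IV treats mixtures. Section V works out examples and Section VI concludes. The lemmas are proved in the appendix.

## II. Preliminaries

### A. Problem setup

Let $X,X_1,X_2,\dots$ be i.i.d. with distribution $F$ and tail $\bar F=1-F$.

*Assumption 1:* $\mathbb EX=0$, $\mathbb EX^2=1$, and $\mathbb E|X|^{2+\delta}<\infty$ for some $\delta\in(0,1]$.

*Assumption 2:* $\bar F(y)\sim e^{-\Lambda(y)}$ as $y\to\infty$, where $q=\Lambda'$ is positive, continuous and regularly varying with index $\beta-1$ for some $\beta\in[0,1)$.

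By Karamata's representation [9], a regularly varying tail satisfies Assumption 2 with $q(y)\sim\alpha/y$. So, after scaling, every distribution allowed in [1] is allowed here. Lognormal tails have $\beta=0$, and for Weibull tails $\beta$ is the shape parameter.

Let $b=b_n$ and $A=\{S_n>b\}$, and put
$$x=\frac b{\sqrt n},\qquad \tau=\sqrt n\,q(b),\qquad \eta=\frac{(1-\beta)\delta}{200}.$$
All limits are as $n\to\infty$. We assume throughout that
$$x\to\infty,\qquad \Lambda(b)/x\le n^{\eta/2}\ \text{ for large } n. \tag{1}$$
By Karamata's theorem [9], $\Lambda$ is regularly varying with index $\beta$ and $yq(y)/\Lambda(y)\to\beta$. If $\beta=0$, the second part of (1) is therefore automatic. If $\beta>0$, then $\Lambda(b)/x\sim\tau/\beta$, so it holds whenever $\tau=o(n^{\eta/2})$.

### B. Importance sampling and efficiency

A probability measure $Q$ is *admissible* if the restriction of $\mathbb P$ to $A$ is absolutely continuous with respect to $Q$. The estimator $\mathbb I_A\,d\mathbb P/dQ$ is then unbiased under $Q$. Its second moment is
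$$V(Q)=\mathbb E[\mathbb I_A/f],$$
where $f$ is the $\mathbb P$-density of the absolutely continuous part of $Q$.

The estimator is *strongly efficient* if $V(Q)/p^2$ is bounded, and has *vanishing relative error* if $V(Q)/p^2\to1$. It is *weakly efficient* if $V(Q)=p^{2-o(1)}$.

Let $V_K$ be the infimum of $V(Q)$ over admissible mixtures of at most $K$ product measures. The factors need not be identical and may depend on $n$ and $b$ in any way. We consider two problems:

- **P1**: find and attain the asymptotics of $V_1$.
- **P2**: do the same for $V_K$ when $K\ge n+2$ and $\log K=o(n)$.

### C. Tail asymptotics for i.i.d. sums

Let $U_i=X_i/\sqrt n$ have law $\mu$, and let $U=\sum_{i\le n}U_i$, so that $A=\{U>x\}$. Put
$$\Pi=n\mu,\qquad \bar\Pi(u)=n\bar F(u\sqrt n),\qquad \ell(u)=\Lambda(u\sqrt n)-\log n,\qquad \kappa=\ell(x)/x .$$
We fix
$$\gamma=\frac{1+\beta}2,\qquad H=n^\eta,\qquad c=H^{-3},\qquad \rho=(\delta/192)^{1/(1-\gamma)},$$
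and write $\bar u=u\,\mathbb I_{\{|u|\le c\}}$. By (1), $\kappa\le\sqrt H$.

All estimates below are for large $n$ and are uniform in the auxiliary variables. The letter $C$ denotes constants that do not depend on $n$. For the standard normal density $\phi$, distribution function $\Phi$ and tail $\bar\Phi$, we use
$$\bar\Phi(v)\le e^{-v_+^2/2}\le C(1+v_+)\bar\Phi(v),\qquad \phi(v)\le(1+v_+)\bar\Phi(v).$$

Define
$$I(z)=\int_{u>1}\bar\Phi(z-u)\,\Pi(du),\qquad J(z)=\int_{u>1}\sqrt{\bar\Phi(z-u)}\,\Pi(du).$$
The integrands increase in $u$. Hence, for every $u\ge1$,
$$I(z)\ge\bar\Pi(u)\bar\Phi(z-u),\qquad J(z)^2\ge\bar\Pi(u)^2\bar\Phi(z-u). \tag{2}$$

*Lemma 1:*

(a) Uniformly in $u\ge1$, $\bar\Pi(u)\sim e^{-\ell(u)}$ and $\ell(u)\ge\frac\delta2\log n$. On $[1,\infty)$, $\ell$ increases and $\ell(u)/u^\gamma$ decreases.

(b) If $z\ge x$ and $1\le u\le z$, then $\ell(z)\le\kappa z$ and $\ell(z)-\ell(u)\le\kappa(z-u)$.

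(c) If $z\ge x$, then
$$\int_{1<u<z-H/2}(1+z-u)\sqrt{\bar\Phi(z-u)}\,\Pi(du)\le H^{-20}\bar\Pi(z).$$
If also $z>H/2$, then $(1+z)\bar\Phi(z)\le H^{-20}\bar\Pi(z)^2$.

The next lemma is a weighted normal approximation for the increments that are not large.

*Lemma 2:* Let $0\le t\le H$, and let $(D,\bar s)$ be either $([-c,c],H)$ or $((-\infty,\rho x],16\kappa)$. Put
$$\nu(du)=e^{-t\bar u}\,\mathbb I_D(u)\,\mu(du),\qquad T_m(v)=e^{-t^2/2}\,\nu^{*m}\big((v-t,\infty)\big).$$
For all real $v$ and $0\le s\le\bar s$:

(a) $T_m(v)\le2e^{s^2/2-sv}$ for $0\le m\le n$.

(b) $|T_m(v)-\bar\Phi(v)|\le CH^{-20}e^{s^2/2-sv}$ for $n-2\le m\le n$.

(c) Both $M_t:=\int e^{t\bar u}\mu(du)$ and $\int_{[-c,c]}e^{tu}\mu(du)$ equal $1+(t^2/2+O(H^{-20}))/n$.

Taking $s=v_+$ in (b) gives
$$T_m(v)=(1+O(H^{-19}))\,\bar\Phi(v)\qquad(v\le\bar s,\ \ n-2\le m\le n). \tag{3}$$

To control the large increments, fix $z\in[x,x+H]$. For $u>1$ let $\Delta(u)=\ell(z)-\ell(u\wedge z)$, and define $g_D$ by
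$$g_D(u)\propto\frac{e^{\ell(u\wedge z)}}{(1+\Delta(u))^2}\,\mathbb I_{\{u>1\}},\qquad\int g_D\,d\Pi=\frac1H. \tag{4}$$

*Lemma 3:* Let $0\le t\le H$, $z=x+t$, $D=(-\infty,\rho x]$ and $r\in\{1,2\}$. Let $N$ be a measure on $(\rho x,\infty)$ with $N\le g_D^{1-r}\,\Pi$. Put $Y=I(z)$ if $r=1$, and $Y=J(z)^2$ if $r=2$. Then the quantities
$$R_k=\frac1{k!}\int T_{n-k}(z-u_1-\dots-u_k)\,N(du_1)\cdots N(du_k)$$
satisfy
$$\begin{aligned}R_0&\le(1+o(1))\bar\Phi(z)+O(H^{-2}Y),\\ R_1&\le(1+o(1))\int\bar\Phi(z-u)N(du)+O(H^{-2}Y),\\ \sum_{k=2}^nR_k&=O(H^{-2}Y).\end{aligned}$$

Let $\mathcal C=\{\max_i|U_i|\le c\}$, and let $\xi$ be a random variable with distribution function $\sqrt\Phi$.

*Lemma 4:*

(a) $p\sim\bar\Phi(x)+I(x)$, and $\mathbb P(A\setminus\mathcal C)\ge(1-o(1))I(x)$.

(b) If $\tau\to\tau_0<\infty$, then, locally uniformly in $t\ge0$,
$$\frac{I(x)}{\bar\Pi(x)}\to e^{\tau_0^2/2},\qquad\frac{J(x+t)}{\bar\Pi(x)}\to e^{-\tau_0t}\,\mathbb Ee^{-\tau_0\xi}.$$
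Moreover, $J(x+t)\ge\frac12e^{-2\tau t}\bar\Pi(x)$ for all $t\ge0$.

Asymptotics of the type in part (a) are classical [11], [12]. We include a short proof under the present assumptions.

### D. Review of existing IS techniques

Exponential twisting is the standard method for light tails [5]. In that setting, bounded relative error is obtained by letting the twist depend on the state [17]. For heavy tails, [1] caps the twist at $b$. The method of [2], following [4], forces one uniformly chosen increment to be large and treats the rest of the event separately.

We use a truncated twist in both algorithms and a forced increment in the second. The function $g_D$ is a defensive component in the sense of [15]. Its shape comes from hazard rate twisting [13] and from the very heavy-tailed proposals of [14]. The lower bound for P1 compares a law on the rare event with its one-dimensional marginal through relative entropy, an idea that goes back to Csiszár [16].

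## III. Proposed algorithm for P1

Choose a twist $t\in[0,H]$ and a jump rate $\lambda\in(0,1]$, and put $z=x+t$. Let
$$g_J(u)=\frac{\lambda\sqrt{\bar\Phi(z-u)}}{J(z)}\,\mathbb I_{\{u>1\}}, \tag{5}$$
so that $\int g_J\,d\Pi=\lambda$. The proposed probability density with respect to $\mu$ is
$$g(u)=\Big(1-\frac{\lambda+1/H}n\Big)\frac{e^{t\bar u}}{M_t}+g_J(u)+g_D(u). \tag{6}$$

**Algorithm 1:** Given $n,b,t,\lambda$

STEP 1: Draw $U_1,\dots,U_n$ independently from $g\,d\mu$.

STEP 2: RETURN $\mathbb I_{\{U>x\}}/\prod_ig(U_i)$.

The normalizing constants are one-dimensional integrals, computed once. Each run then takes $n$ draws from one fixed law and $n$ evaluations of $g$.

### A. Asymptotic optimality

Define
$$W=\min_{t\ge0,\ \lambda>0}\ e^{t^2+\lambda}\Big(\bar\Phi(x+t)+\frac{J(x+t)^2}\lambda\Big). \tag{7}$$
The first term comes from paths with no large increment and the second from paths with one. A product measure has to use the same twist for both.

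The next lemma provides the test measure for the lower bound.

*Lemma 5:* The minimum in (7) is attained, and every minimizer lies in $(0,H]\times(0,1]$. There are a probability density $g_*$ with respect to $\mu$ and a symmetric function $\chi$ of $(U_1,\dots,U_n)$ such that:

(a) $0\le\chi\le\mathbb I_A$, and $\chi=0$ wherever $\prod_ig_*(U_i)=0$.

(b) $\mathcal Z:=\mathbb E[\chi/\prod_ig_*(U_i)]\sim W$.

(c) Under $d\mathbb P_*=\chi\,d\mathbb P/(\mathcal Z\prod_ig_*(U_i))$, the $\mu$-density $h$ of $U_1$ satisfies $n\int h\log(h/g_*)\,d\mu\to0$.

**Theorem 1:** *Under Assumptions 1 and 2 and condition (1), $V_1\sim W$. Algorithm 1, run with a minimizer of (7), has second moment $(1+o(1))V_1$.*

*Proof:* We first bound the second moment of Algorithm 1 for arbitrary $t\in[0,H]$ and $\lambda\in(0,1]$. On $(-\infty,\rho x]$ we have $1/g(u)\le ae^{-t\bar u}$, where
$$a=\frac{M_t}{1-(\lambda+1/H)/n}.$$
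By Lemma 2(c), $a^{n-k}\le e^{t^2/2+\lambda+o(1)}$ for all $0\le k\le n$.

On $(\rho x,\infty)$ put $N=\Pi/g$. Split $A$ according to the number $k$ of the $U_i$ that exceed $\rho x$. Since $\binom nk\le n^k/k!$,
$$\mathbb E\Big[\frac{\mathbb I_A}{\prod_ig(U_i)}\Big]\le e^{t^2+\lambda+o(1)}\sum_{k=0}^nR_k .$$
Because $g\ge g_D$, Lemma 3 applies with $r=2$. Because $g\ge g_J$, we have $\int\bar\Phi(z-u)N(du)\le J(z)^2/\lambda$. As $\lambda\le1$, it follows that
$$\mathbb E\Big[\frac{\mathbb I_A}{\prod_ig(U_i)}\Big]\le(1+o(1))\,e^{t^2+\lambda}\Big(\bar\Phi(z)+\frac{J(z)^2}\lambda\Big). \tag{8}$$
By Lemma 5 we may take $(t,\lambda)$ to be a minimizer. Hence $V_1\le(1+o(1))W$.

For the converse, let $Q$ be any admissible product measure. Let $g_i$ be the $\mu$-density of the absolutely continuous part of its $i$th factor. By Lemma 5(a), Jensen's inequality and the symmetry of $\mathbb P_*$,
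$$V(Q)\ge\mathcal Z\,\mathbb E_*\prod_i\frac{g_*(U_i)}{g_i(U_i)}\ge\mathcal Z\exp\Big(\sum_i\int h\log\frac h{g_i}\,d\mu-n\int h\log\frac h{g_*}\,d\mu\Big).$$
Each integral in the sum is nonnegative, because $\int g_i\,d\mu\le1$. Parts (b) and (c) of Lemma 5 give $V(Q)\ge(1-o(1))W$, with an error that does not depend on $Q$. ∎

### B. Strong efficiency

Put $L=\log(1/(n\bar F(b)))$ and $d=2\sqrt L-x$. Then $\bar\Pi(x)=e^{-L}$ and $L\to\infty$.

**Theorem 2:** *Under Assumptions 1 and 2 and condition (1), a strongly efficient sequence of product measures exists if and only if $\tau$ and $d$ are bounded above. If $\tau\to\tau_0\in[0,\infty)$ and $d\to d_0\in[-\infty,\infty)$, then*
$$\frac{V_1}{p^2}\to\exp\big(1+(d_0-\tau_0)_+^2-2\tau_0^2\big)\,\big(\mathbb Ee^{-\tau_0\xi}\big)^2. \tag{9}$$
*Algorithm 1 with $t=\max(\tau,d)$ and $\lambda=1$ attains this limit.*

*Proof:* Suppose first that the two limits exist as stated. Then $\bar\Phi(x)=o(e^{-L})$, so Lemma 4 gives $p\sim e^{\tau_0^2/2-L}$. For each fixed $\epsilon>0$,
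$$\begin{aligned}\sup_{t\ge d}e^{2L}\bar\Phi(x+t)&=e^{2L}\bar\Phi(2\sqrt L)\to0,\\ \inf_{t\le d-\epsilon}e^{2L}\bar\Phi(x+t)&=e^{2L}\bar\Phi(2\sqrt L-\epsilon)\to\infty.\end{aligned} \tag{10}$$
Taking $t=\max(\tau,d)$ and $\lambda=1$ in (7), and using Lemma 4(b), we get
$$\limsup e^{2L}W\le e\,(\mathbb Ee^{-\tau_0\xi})^2\min_{t\ge\max(d_0,0)}e^{t^2-2\tau_0t}.$$
The minimizing $t$ in (7) stays bounded, by the last inequality of Lemma 4(b). By (10), it eventually exceeds $d-\epsilon$. Since $e^\lambda/\lambda\ge e$, Lemma 4(b) gives the matching lower limit.

The minimum in the last display equals $\exp((d_0-\tau_0)_+^2-\tau_0^2)$. With Theorem 1 and (8), this proves (9) and its attainment. Sufficiency of the stated condition follows by passing to subsequences.

For necessity it is enough to show that $W/p^2\to\infty$ in two cases: $\tau\to\infty$, or $\tau\to\tau_0<\infty$ and $d\to\infty$. For all $t$ and $v$,
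$$e^{t^2}\bar\Phi(v+t)=\int_v^\infty\frac{\phi(w)^2}{\phi(w-t)}\,dw\ge\sqrt{2\pi}\int_v^\infty\phi(w)^2dw=:k(v)\bar\Phi(v)^2,$$
and $k(v)\sim\sqrt{\pi/2}\,v$ as $v\to\infty$. Hence $\bar\Phi(x)^2=o(W)$. By Lemma 4(a), it remains to show that $I(x)^2=o(W)$.

Suppose $\tau\to\infty$. The last display gives
$$\sqrt W\ge\int_{u>1}\sqrt{k(x-u)}\,\bar\Phi(x-u)\,\Pi(du).$$
Fix $v>0$. By regular variation, $\ell'(u)\sim\tau$ uniformly on $[x-v-1,x]$. So by Lemma 1(a) and (2),
$$\bar\Pi(x-v)=o(\bar\Pi(x-v-1))=o(I(x)).$$
Thus the region $x-u<v$ contributes only $o(I(x))$ to $I(x)$. It follows that $\liminf W/I(x)^2\ge\inf_{v'\ge v}k(v')$. Now let $v\to\infty$.

In the second case $I(x)=O(e^{-L})$. Multiply the objective in (7) by $e^{2L}$. For $t\le d-1$ the result tends to infinity uniformly, by (10). For $t>d-1$ it is at least $\frac14e^{t^2-4\tau t}$ by Lemma 4(b), and this also tends to infinity uniformly. ∎

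## IV. Proposed algorithm for P2

A mixture can use different twists for paths with and without a large increment. In this section we assume $\tau\to0$, so that $I(x)\sim J(x)\sim\bar\Pi(x)$ by Lemma 4(b). Put
$$G=(\pi/2)^{1/4}\sqrt x\,\bar\Phi(x),\qquad w_0=\frac{(1-1/H)\,G}{G+\bar\Pi(x)},\qquad w_1=\frac{(1-1/H)\,\bar\Pi(x)}{G+\bar\Pi(x)}.$$
Take $g_D$ and $g_J$ from (4) and (5) with $z=x$ and $\lambda=1$, and let $t_0=x\wedge H$. The proposed $\mathbb P$-density is
$$f=w_0\prod_i\frac{e^{t_0\bar U_i}}{M_{t_0}}+w_1\sum_i\frac{g_J(U_i)+g_D(U_i)}{1+1/H}+\frac1H\prod_i\Big(1-\frac1{nH}+g_D(U_i)\Big). \tag{11}$$
The middle term changes the law of one uniformly chosen increment. So (11) is a mixture of $n+2$ product measures, and it can be evaluated in $O(n)$ operations.

**Algorithm 2:** Given $n,b$

STEP 1: Select one of the three terms of (11), with probabilities $w_0$, $w_1$ and $1/H$.

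STEP 2: Draw $U_1,\dots,U_n$ from the corresponding law.

STEP 3: RETURN $\mathbb I_{\{U>x\}}/f$.

**Theorem 3:** *Suppose Assumptions 1 and 2 hold, $x\to\infty$ and $\tau\to0$. If $K\ge n+2$ and $\log K=o(n)$, then*
$$V_K\sim\big(n\bar F(b)+G\big)^2,$$
*and Algorithm 2 attains this. Within this class of mixtures, strong efficiency is possible if and only if $\sqrt x\,\bar\Phi(x)=O(n\bar F(b))$. Vanishing relative error is possible if and only if $\sqrt x\,\bar\Phi(x)=o(n\bar F(b))$.*

*Proof:* Condition (1) holds because $\tau$ is bounded. The last two assertions follow from the first, since $p\sim\bar\Phi(x)+\bar\Pi(x)$ and $\bar\Phi(x)=o(G)$.

*Upper bound.* Split $\mathbb E[\mathbb I_A/f]$ according to the number $k$ of the $U_i$ that exceed $\rho x$, and take $D=(-\infty,\rho x]$.

Let $k=0$. If $x\le8\kappa$, then $t_0=x$, and we keep only the first term of (11). By Lemma 2(c), and (3) with $t=x$ and $v=2x$, the contribution is at most
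$$(1+o(1))\,e^{x^2}\bar\Phi(2x)/w_0\sim G^2/w_0 .$$
If $x>8\kappa$, we keep the third term, which is at least $1/(2H)$. Lemma 2(a) with $t=0$ and $s=8\kappa$ bounds the contribution by $4He^{-4\ell(x)}=o(\bar\Pi(x)^2)$.

For $k=1$, keep the summand of the middle term that belongs to the large increment. Lemma 3 with $t=0$, $r=2$ and $N=\Pi/(g_J+g_D)$ bounds the contribution by $(1+o(1))J(x)^2/w_1$.

For $k\ge2$, keep the third term. Lemma 3 with $t=0$, $r=2$ and $N=\Pi/g_D$ bounds the total contribution by $O(H^{-1}J(x)^2)$.

The sum of these bounds is at most $(1+o(1))(G+\bar\Pi(x))^2$.

*Lower bound.* Let $Q$ be an admissible mixture of product measures $Q_1,\dots,Q_K$. If $x>H/2$, then $G=o(\bar\Pi(x))$ by Lemma 1(c), and the bound $V(Q)\ge p^2$ is enough.

So let $x\le H/2$ and fix $\epsilon\in(0,1/4)$. We show that, on typical paths, no component can concentrate $U$ much more than a normal law of variance one does.

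For each $j$ with $Q_j(\mathcal C)>0$, the law $Q_j(\cdot\mid\mathcal C)$ is a product measure. Let $m_{ji}$ be the mean of $U_i$ and $v_j$ the variance of $U$ under this law. Define
$$\mathcal B=\mathcal C\cap\Big\{\sum_i(U_i-m_{ji})^2\ge1-\epsilon\ \text{ for all such }j\Big\}.$$

There is a constant $M$ with $\mathbb E[(X-m)^2\wedge M]\ge1-\epsilon/2$ for all real $m$. For large $|m|$, any $M\ge2$ works. On a compact set of $m$, use $\mathbb E(X-m)^2\ge1$ and Dini's theorem. Hoeffding's inequality and a union bound then give
$$\mathbb P(\mathcal C\setminus\mathcal B)\le Ke^{-n\epsilon^2/(2M^2)}=o(\bar\Phi(x)), \tag{12}$$
because $\log K$ and $x^2$ are both $o(n)$.

If $v_j<1-2\epsilon$, Chebyshev's inequality for $\sum_i(U_i-m_{ji})^2$ gives $Q_j(\mathcal B\mid\mathcal C)\le4c^2/\epsilon^2$. If $v_j\ge1-2\epsilon$, the Berry–Esseen inequality (15) shows that the distribution function of $U$ under $Q_j(\cdot\mid\mathcal C)$ is within $Cc$ of a normal one with variance $v_j$. Summing over $j$, we get for every $s>0$
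$$Q(\mathcal B,\ x<U\le x+s)\le Q(\mathcal C)\Big(\frac s{\sqrt{2\pi(1-2\epsilon)}}+C_\epsilon c\Big). \tag{13}$$

Let $\Psi=e^{-x(U-x)}\,\mathbb I_{A\cap\mathcal B}$. Integrate (13) against $2xe^{-2xs}ds$. Since $cx\to0$,
$$\mathbb E_Q\Psi^2\le\frac{(1+o(1))\,Q(\mathcal C)}{2x\sqrt{2\pi(1-2\epsilon)}}.$$
Next use (12), and Lemma 2(b) with $t=0$, $D=[-c,c]$ and $s=x$. They give
$$\mathbb E\Psi=\int_0^\infty xe^{-xy}\big(\bar\Phi(x)-\bar\Phi(x+y)\big)dy+o(\bar\Phi(x))\sim\tfrac12\bar\Phi(x).$$

Apply the Cauchy–Schwarz inequality separately on $\mathcal C$ and on its complement. With Lemma 4(a), this yields
$$\begin{aligned}V(Q)&\ge\frac{(\mathbb E\Psi)^2}{\mathbb E_Q\Psi^2}+\frac{\mathbb P(A\setminus\mathcal C)^2}{1-Q(\mathcal C)}\\&\ge(1-o(1))\sqrt{1-2\epsilon}\,\Big(\frac{G^2}{Q(\mathcal C)}+\frac{\bar\Pi(x)^2}{1-Q(\mathcal C)}\Big).\end{aligned} \tag{14}$$
The last bracket is at least $(G+\bar\Pi(x))^2$, and the errors are uniform in $Q$. Letting $\epsilon\to0$ completes the proof. ∎

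The necessary condition for strong efficiency also applies to decompositions such as that of [2]. Suppose $A$ is split into a fixed number $k$ of parts, estimated independently with mixtures of $e^{o(n)}$ product measures, and that the total variance is $v$. Then the equal-weight mixture of the $k$ samplers has second moment at most $k(v+p^2)$.

## V. Examples

All distributions here are standardized to mean zero and variance one, and satisfy Assumption 1.

*Regular variation with tail index $\alpha>2$.* Here $\tau\sim\alpha/x\to0$, so all three theorems apply whenever $x\to\infty$. The limit in (9) is $\exp(1+(d_0)_+^2)$.

When $x$ is of order $\sqrt{\log n}$, we have $L\sim(\alpha/2-1)\log n$. The boundary of strong efficiency is therefore asymptotic to $\sqrt{2(\alpha-2)n\log n}$ for product measures, and to $\sqrt{(\alpha-2)n\log n}$ for mixtures.

The two optima can be far apart. Take $b=\sqrt{(\alpha-2)n\log n}$, so that $x^2\sim2L$ and $\log p\sim-L$. Put $t=s\sqrt L$ in (7). The term $e^{t^2}\bar\Phi(x+t)$ rules out large $s$. For bounded $s$, Lemma 4(b) at the threshold $x+t$ gives $\log J(x+t)\sim-L$. Hence
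$$\frac{\log V_1}L\to\min_{s\ge0}\Big[s^2-\min\Big\{\frac{(\sqrt2+s)^2}2,\,2\Big\}\Big]=4-4\sqrt2>-2 .$$
At this threshold no product measure is even weakly efficient, while Algorithm 2 has relative second moment $O(\sqrt{\log n})$.

*Lognormal tails with log-variance $\sigma^2$.* Here $L\sim(\log b)^2/(2\sigma^2)$ and $\tau\sim\log b/(\sigma^2x)$. An upper bound on $d$ therefore implies one on $\tau$. The boundary of strong efficiency for product measures is asymptotic to $\sqrt n\log n/(\sqrt2\,\sigma)$. Algorithm 2 has vanishing relative error whenever $b/(\sqrt n\log n)\to\infty$.

*Weibull tails with shape $\beta\in(0,1)$.* Here $\tau$ is of order $\sqrt n\,b^{\beta-1}$ and $L=O(\tau x)$, so a bounded $\tau$ forces $d\to-\infty$. Within the range (1), a product measure can be strongly efficient exactly when $\liminf b/n^{1/(2-2\beta)}>0$. If this ratio tends to infinity, then $V_1/p^2\to e$ and Algorithm 2 has vanishing relative error.

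## VI. Conclusion

Under Assumptions 1 and 2, we found the least second moment of state-independent importance sampling on the range (1). We did the same for mixtures of subexponentially many product measures when $\tau\to0$. Both optima are attained by samplers that use $n$ draws per run.

The lower bounds concern likelihood ratio estimators, and do not cover conditioning, control variates or resampling. Infinite variance and Weibull thresholds below the range (1) are not treated. The results are asymptotic, and we have not tested the samplers numerically.

## Appendix

We use the Berry–Esseen inequality in the following form [10, Ch. 5]. If the $Y_i$ are independent and centred, with total variance $v>0$, and $0<a\le1$, then
$$\sup_w\Big|\mathbb P\Big\{\sum_iY_i\le w\sqrt v\Big\}-\Phi(w)\Big|\le Cv^{-1-a/2}\sum_i\mathbb E|Y_i|^{2+a}. \tag{15}$$

### Proof of Lemma 1

(a) The first claim is Assumption 2, and $\ell$ increases because $q>0$. Since $y^{2+\delta}\bar F(y)\to0$, we have $\Lambda(y)\ge(2+\delta)\log y$ for large $y$. With $y=u\sqrt n$, this gives $\ell(u)\ge\frac\delta2\log n$ and
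$$\Lambda(y)\ge\ell(u)\ge\Lambda(y)-2\log y\ge\delta\Lambda(y)/3 .$$
If $\beta>0$, it also gives $\ell(u)\sim\Lambda(y)$. So for every $\beta$,
$$u\ell'(u)/\ell(u)=yq(y)/\ell(u)\to\beta<\gamma$$
uniformly in $u\ge1$. Hence $\ell(u)/u^\gamma$ decreases.

(b) Since $\ell(u)/u$ decreases, $\ell(z)/z\le\kappa$ and $\ell(u)\ge u\ell(z)/z$.

(c) Split the integral into the pieces $j\le z-u<j+1$, for integers $j\ge H/2-1$. By (a) and (b), the $j$th piece has $\Pi$-mass at most $2e^{\kappa(j+1)}\bar\Pi(z)$. The integrand there is at most $(j+2)e^{-j^2/4}$. As $\kappa\le\sqrt H$, the sum is $O(e^{-H^2/20})\bar\Pi(z)$.

The second claim follows from $\bar\Pi(z)^2\ge\frac12e^{-2\kappa z}$ and $\bar\Phi(z)\le e^{-z^2/2}$. ∎

### Proof of Lemma 2

We first show that, for $0\le s\le\bar s$,
$$n\int|u|^{2+\delta/2}\big(1+e^{su}\mathbb I_D(u)\big)\mu(du)=O(n^{-\delta/4})=O(H^{-50}). \tag{16}$$
For $D=[-c,c]$ this is immediate, since $sc\le1$.

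For the other choice of $D$, take $y_0$ such that $\Lambda(y)/y^\gamma$ is positive and decreasing beyond $y_0$. For $y_0\le y\le\rho b$,
$$\frac{sy}{\sqrt n}\le\frac{16\Lambda(b)\,y}b\le16\rho^{1-\gamma}\Lambda(y)=\frac\delta{12}\Lambda(y).$$
For $y<y_0$ the left side is at most $1$. By Assumption 2, $\mathbb E[e^{\Lambda(X)/2};X\ge y_0]<\infty$. Hölder's inequality, with exponents $(2+\delta)/(2+\delta/2)$ and $2(2+\delta)/\delta\le6/\delta$, gives
$$\mathbb E[X^{2+\delta/2}e^{\delta\Lambda(X)/12};X\ge y_0]<\infty .$$
This proves (16).

Let $\nu_s(du)=e^{su}\nu(du)$ and $\theta=s-t$, so that $|\theta|\le H$. For $j=0,1,2$, compare $u^je^{su-t\bar u}\mathbb I_D(u)$ with $u^j$ times the Taylor polynomial of $e^{\theta u}$ of degree $2-j$.

- On $|u|\le c$, they differ by at most $CH^3|u|^3$.
- On $|u|>c$, both are bounded in absolute value by $CH^2c^{-3}|u|^{2+\delta/2}(1+e^{su}\mathbb I_D(u))$.

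By (16) and Assumption 1,
$$n\int d\nu_s=n+\frac{\theta^2}2+O(H^{-39}),\quad n\int u\,d\nu_s=\theta+O(H^{-39}),\quad n\int u^2d\nu_s=1+O(H^{-39}).$$
The same expansion proves (c). Part (a) follows from
$$\nu^{*m}((v-t,\infty))\le e^{-s(v-t)}\nu_s(\mathbb R)^m\le2e^{-s(v-t)+\theta^2/2}=2e^{t^2/2}e^{s^2/2-sv}.$$

For (b), note that $1/n\le H^{-200}$. The measure $\nu_s^{*m}$ has mass $e^{\theta^2/2}(1+O(H^{-20}))$. After normalization, it is the law of an i.i.d. sum with mean $\theta+O(H^{-20})$ and variance $1+O(H^{-20})$. By (16), and (15) with $a=\delta/2$,
$$\sup_w\big|\nu_s^{*m}((w,\infty))-e^{\theta^2/2}\bar\Phi(w-\theta)\big|\le CH^{-20}e^{\theta^2/2}.$$

Now integrate $e^{-sw}\mathbb I_{\{w>v-t\}}$ against both measures. This function has total variation at most $2e^{-s(v-t)}$, so the two integrals differ by at most $CH^{-20}e^{t^2/2}e^{s^2/2-sv}$. The first integral is $e^{t^2/2}T_m(v)$. The second is $e^{t^2/2}\bar\Phi(v)$, because $e^{-sw+\theta^2/2}\phi(w-\theta)=e^{t^2/2}\phi(w+t)$. ∎

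### Proof of Lemma 3

Let $\omega(du)=e^{\ell(u\wedge z)}\Pi(du)$ on $(1,\infty)$. By Lemma 1(a), for each integer $j\ge0$,
$$\Pi\{u>1:\Delta(u)<j+1\}\le2e^{-\ell(z)+j+1}.$$
Therefore
$$\omega\{j\le\Delta<j+1\}\le C. \tag{17}$$
It follows that $\int(1+\Delta)^{-2}d\omega\le C$, so the constant of proportionality in (4) is at least $1/(CH)$. For both values of $r$ we obtain
$$N(du)\le CH(1+\Delta(u))^2e^{-r\ell(u\wedge z)}\,\omega(du). \tag{18}$$

Use Lemma 2 with $s=v_+$ when $v\le16\kappa$, and with $s=16\kappa$ otherwise. This gives
$$T_m(v)\le(1+o(1))\bar\Phi(v)+CH^{-20}e^{-8\kappa v_+}\qquad(n-2\le m\le n), \tag{19}$$
$$T_m(v)\le CH\bar\Phi(v_+)+2e^{-8\kappa v_+}\qquad(0\le m\le n). \tag{20}$$
By (2), $e^{-r\ell(z)}\le CY$. So Lemma 1(b) gives $e^{-8\kappa z}\le CY$ and
$$e^{-r\ell(u\wedge z)}e^{-8\kappa(z-u)_+}\le CYe^{-6\Delta(u)}\qquad(u>1). \tag{21}$$
The bound on $R_0$ now follows from (19). For $R_1$, by (17), (18) and (21), the second term of (19) contributes at most
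$$CH^{-19}Y\int(1+\Delta)^2e^{-6\Delta}d\omega=O(H^{-19}Y).$$

Let $k\ge2$ and $\ell_0=\ell(\rho x)$. Put $u_*=z\wedge\sum_iu_i$, which also equals $z\wedge\sum_i(u_i\wedge z)$. By (20), (2) and (21),
$$T_{n-k}\Big(z-\sum_iu_i\Big)\le CHYe^{r\ell(u_*)}.$$
For $u\ge u'\ge1$, Lemma 1(a) gives
$$\ell(u+u')\le\ell(u)(1+u'/u)^\gamma\le\ell(u)+\gamma\ell(u').$$
Adding the numbers $u_i\wedge z$ in decreasing order, we obtain
$$\sum_i\ell(u_i\wedge z)\ge\ell(u_*)+(k-1)(1-\gamma)\ell_0 .$$

By (17), $\int(1+\Delta)^2d\omega\le C\ell(z)^3$. Also $\ell(z)\le z\ell_0/(\rho x)\le CH\ell_0$. Combining these bounds with (18),
$$R_k\le\frac{CHY}{k!}\,(CH^4\ell_0^3)^k\,e^{-(k-1)(1-\gamma)\ell_0}.$$
Lemma 1(a) gives $e^{-(1-\gamma)\ell_0}\le H^{-50}$, and hence $\ell_0^6e^{-(1-\gamma)\ell_0}\le CH^{-25}$. The sum over $k\ge2$ is therefore $O(H^{-16}Y)$. ∎

### Proof of Lemma 4

(a) Lemma 3 with $t=0$, $r=1$ and $N=\Pi$ gives
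$$p\le\sum_kR_k\le(1+o(1))(\bar\Phi(x)+I(x)).$$
For the lower bounds take $t=0$ and $D=[-c,c]$. Consider the paths with exactly one $U_i$ above $1$ and all others in $D$. By (3), Lemma 1(c) and (2),
$$\mathbb P(A\setminus\mathcal C)\ge\int_{u>1,\ x-u\le H/2}T_{n-1}(x-u)\,\Pi(du)\ge(1-o(1))I(x).$$
If $x\le H/2$, then $\mathbb P(A\cap\mathcal C)=T_n(x)\sim\bar\Phi(x)$. Otherwise $\bar\Phi(x)=o(I(x))$ by Lemma 1(c).

(b) By Fubini's theorem, $J(z)=\mathbb E\,\bar\Pi((z+\xi)\vee1)$. The same formula holds for $I(z)$ with a standard normal variable in place of $\xi$.

We have $\ell'(u)=\sqrt n\,q(u\sqrt n)\sim\tau$ uniformly for bounded $|u-x|$. Hence $\bar\Pi(x+v)/\bar\Pi(x)\to e^{-\tau_0v}$ locally uniformly in $v$. Potter's bounds [9] give
$$\ell'(u)\le2\tau(x/u)^{3/2}\quad(1\le u\le x),\qquad\ell'(u)\le2\tau\quad(u\ge x).$$
Treating $v\le x/2$ and $v>x/2$ separately, the first bound yields
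$$\ell(x)-\ell((x-v)\vee1)\le C\tau(v+v^{3/2})\qquad(v\ge0).$$
Since $\mathbb P\{\xi<-v\}\le e^{-v^2/4}$, dominated convergence gives both limits. The second Potter bound and (2) give the last claim. ∎

### Proof of Lemma 5

*The minimizer.* The objective in (7) tends to infinity as $t\to\infty$, uniformly in $\lambda$. For bounded $t$, it also tends to infinity as $\lambda\to0$ or $\lambda\to\infty$. Its $t$-derivative is negative at $t=0$. So the minimum is attained, and only at interior points.

Fix a minimizer $(t,\lambda)$, put $z=x+t$, and define $g_J$ by (5). Let $\Gamma$ be the sum of a unit mass at $0$ and the measure $\Pi/g_J$ on $(1,\infty)$. Put
$$B=\int\bar\Phi(z-u)\,\Gamma(du)=\bar\Phi(z)+J(z)^2/\lambda,$$
so that $W=e^{t^2+\lambda}B$. The derivative of $\sqrt{\bar\Phi}$ is bounded, so we may differentiate $J$ under the integral. The first-order conditions in $\lambda$ and $t$ are
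$$B=J(z)^2/\lambda^2,\qquad\int\phi(z-u)\,\Gamma(du)=2tB. \tag{22}$$
The first implies $\lambda\le1$.

Let $\Gamma'$ be the restriction of $\Gamma$ to $\{z-u\le H/2\}$. By Lemma 1(c), (2) and (22),
$$\int\bar\Phi(z-u)\,d\Gamma'=B(1+O(H^{-20})),\qquad\int\phi(z-u)\,d\Gamma'=B(2t+O(H^{-20})). \tag{23}$$
As $\phi(v)\le(1+v_+)\bar\Phi(v)$, we get $2t\le H/2+2$. In particular $t\le H$.

*The construction.* Let $g_*(u)=e^{tu}/a$ on $[-c,c]$, $g_*=g_J$ on $(1,\infty)$, and $g_*=0$ elsewhere. Here $a$ is chosen so that $\int g_*\,d\mu=1$. By Lemma 2(c),
$$e^{t^2/2}a^m=e^{t^2+\lambda}(1+O(H^{-20}))\qquad(m=n-1,\ n). \tag{24}$$

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $E=\{u>1:z-u\le H/2\}$. Put $\chi=\psi((U-x)/c)$ in the following two cases, and $\chi=0$ otherwise:

- exactly one $U_i$ lies in $E$ and the others lie in $[-c,c]$;
- all $U_i$ lie in $[-c,c]$, and $z\le H/2$.

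Then (a) holds.

*Proof of (b).* Take $D=[-c,c]$ in Lemma 2, and set
$$\tilde T_m(v)=e^{-t^2/2}\int\psi\Big(\frac{w-v+t}c\Big)\nu^{*m}(dw)=\int_0^1T_m(v+cy)\psi'(y)\,dy .$$
Let $n-2\le m\le n$ and $v\le H/2$. Within distance $2c$ of $v$, we have $\bar\Phi=(1+O(H^{-2}))\bar\Phi(v)$ and $|\bar\Phi''|\le CH^2\bar\Phi(v)$.

Move the derivatives of $\tilde T_m$ onto $\psi$ and apply (3). For $j=0,1,2$ and $|v'-v|\le c$, this gives
$$\tilde T_m^{(j)}(v')=\int_0^1\bar\Phi^{(j)}(v'+cy)\psi'(y)\,dy+O(c^{-j}H^{-19}\bar\Phi(v)).$$
Since $cH^2=1/H$, Taylor's formula shows that, for $|w|\le c$,
$$\begin{aligned}\tilde T_m(v)&=(1+O(H^{-2}))\bar\Phi(v),\\ \tilde T_m(v-w)&=\tilde T_m(v)+w\phi(v)+O(|w|\bar\Phi(v)/H).\end{aligned} \tag{25}$$

By the definition of $\chi$,
$$\mathcal Z=e^{t^2/2}\Big[a^n\tilde T_n(z)\,\mathbb I_{\{z\le H/2\}}+a^{n-1}\int_E\tilde T_{n-1}(z-u)\,\Gamma(du)\Big].$$
So (23)–(25) give $\mathcal Z\sim e^{t^2+\lambda}B=W$.

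*Proof of (c).* Since $\log y\le y-1$, it is enough to show that
$$n\int(h/g_*-1)^2g_*\,d\mu\to0. \tag{26}$$

For $u\in E$,
$$\mathcal Zh(u)=e^{t^2/2}a^{n-1}\tilde T_{n-1}(z-u)/g_J(u).$$
By (5), (22), (24) and (25), uniformly on $E$,
$$h/g_*=(1+o(1))\,J(z)^2/(\lambda^2B)=1+o(1).$$
So $E$ contributes $o(\lambda)$ to (26). On $(1,\infty)\setminus E$ we have $h=0$. The contribution of this set is its $g_J\,d\Pi$-mass, which is $O(H^{-20})$ by Lemma 1(c) and (2).

For $|w|\le c$,
$$\mathcal Zh(w)=e^{-tw+t^2/2}\Big[a^n\tilde T_{n-1}(z-w)\,\mathbb I_{\{z\le H/2\}}+a^{n-1}\frac{n-1}n\int_E\tilde T_{n-2}(z-u-w)\,\Gamma(du)\Big].$$
By (23)–(25) and $t\le H$, the bracket equals its value at $w=0$ multiplied by $1+2tw+O(|w|/H)$. Also $t^2w^2\le|w|/H$. Hence, for a number $C_n$ that does not depend on $w$,
$$\frac{h(w)}{g_*(w)}=C_ne^{-2tw}\big(1+2tw+O(|w|/H)\big)=C_n\big(1+O(|w|/H)\big).$$
The linear term cancels because of the first-order condition in $t$.

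Both $h\,d\mu$ and $g_*\,d\mu$ give mass $1-O(1/n)$ to $[-c,c]$. On this interval $g_*\le2$, and $\int w^2\mu(dw)=1/n$. It follows that $C_n=1+O(H^{-1}n^{-1/2})$, and that $[-c,c]$ contributes $O(H^{-2})$ to (26). ∎
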